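\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kh}{\widehat{\kappa}_q}
\newcommand{\Fb}{\overline{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the Super-Additivity and Stochastic Growth of\\
Quantile Contributions Under Fat Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Taleb and Douady stated that the expected top share of a pooled sample is at
least the weighted average of the expected top shares of its parts. We show
that this inequality needs a hypothesis, and we prove stronger statements
for fat-tailed laws. For Pareto laws of any exponent, their mixtures over
the exponent, the lognormal and many others, the inequality holds at all
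sample sizes, for overlapping sub-samples, and for every increasing concave
function of the share. Each added observation therefore raises the measured
share in second-order stochastic dominance. For every law with an infinite
second moment and some finite negative moment, the inequality holds once the
sub-samples are large, and the expected share is eventually strictly
increasing. This threshold is sharp: for each tail exponent above 2, some
law reverses the inequality for all large sub-samples. We also prove that,
for a broad class of densities, a larger total makes the whole sample
stochastically more unequal, and we establish the conjectured bias rate
$n^{1-\alpha}$ for $1<\alpha<2$, with its constant.
\end{abstract}

\section{Introduction}

Estimate the share of the richest one percent in each of ten regions,
average the ten figures, and then estimate the share again from the pooled
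data. With Pareto distributed wealth the last figure tends to be higher,
even when all regions follow the same law. Taleb and Douady \cite{TD} drew
attention to this effect, which lets a mere change of sample size pass for a
change in inequality.

Let $X>0$ have distribution function $F$, tail $\Fb=1-F$ and mean
$\mu\le\infty$. Fix $q\in(0,1)$. For a sample $N=(X_1,\dots,X_n)$ with total
$S$, the measured \emph{quantile contribution} is $\kh(N)=T_q(N)/S$, where
\begin{equation}\label{top}
T_q(N)=\min_{t\ge0}\Big\{qnt+\sum_{i=1}^n(X_i-t)_+\Big\}
\end{equation}
is the sum of the $qn$ largest observations.\footnote{The sum is
interpolated linearly when $qn$ is not an integer; the proof in \cite{TD}
takes $qn$ to be an integer. Formula \eqref{top} is the representation of
conditional value-at-risk in \cite{RU}.} We write $\kh(n)$ when the $X_i$
are independent copies of $X$. The true contribution is
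\[
\kappa_q=1-\frac{\beta}{\mu},\qquad
\beta=\int_0^\infty(\Fb(x)-q)_+\,dx\in(0,\infty).
\]

The main theorem of \cite{TD} (see also \cite{Taleb}) concerns a partition
of $N$ into independent sub-samples $N_1,\dots,N_m$, each i.i.d., with sizes
$n_j$ and totals $S_j$. It asserts that
\begin{equation}\label{TD}
\E[\kh(N)]\ge\sum_{j=1}^m\E\Big[\frac{S_j}{S}\Big]\,\E[\kh(N_j)].
\end{equation}
When all the laws coincide, the weights are $n_j/n$ by symmetry.

In this generality \eqref{TD} is false. Take $q=1/2$, and let $X$ equal $1$
with probability $1/10$ and $2$ otherwise. Enumeration gives
\[
\E[\kh(2)]=0.53,\qquad \E[\kh(4)]=0.52928\ldots
\]
The argument in \cite{TD} shows that the share $\kh(N_j)$ and the weight
$S_j/S$ have a nonnegative \emph{conditional} covariance. It then removes
the conditioning, which leaves out the covariance of the conditional means.

We control the full covariance, and obtain more than \eqref{TD}.
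\begin{itemize}
\item Under either of two convexity conditions, both met by every Pareto
law, \eqref{TD} extends to overlapping sub-samples and to increasing concave
functions of the share. In particular $\kh(n)$ increases with $n$ in
second-order stochastic dominance (Theorem~\ref{exact}).
\item If $\E[X^2]=\infty$ and $X$ has some finite negative moment,
\eqref{TD} holds for all large sub-samples and $\E[\kh(n)]$ is eventually
strictly increasing. No density, finite mean or regular variation is needed
(Theorem~\ref{heavy}).
\item Neither ``large'' nor ``$\E[X^2]=\infty$'' can be dropped. Under
finite variance an explicit constant, when nonzero, decides the direction of
the inequality (Theorem~\ref{sharp}).
\end{itemize}
Even the monotonicity of $\E[\kh(n)]$ goes beyond \eqref{TD}, since
super-additivity compares a sample size with its multiples but not with its
successor.

The later work closest to ours concerns the Gini index and its relatives.
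Fontanari, Taleb and Cirillo \cite{FTC} derive a stable limit law under
infinite variance and observe monotone convergence in simulations. De la
Pe\~na, Yao and Zou \cite{PYZ} give integral formulas for moments of
self-normalized statistics and evaluate the Pareto bias numerically. Exact
results for gamma laws and gamma mixtures are in \cite{VSQ,VQ}. We know of
no earlier valid proof of \eqref{TD} even for Pareto
samples.\footnote{For the numerator alone, the ordering of
$\E[T_q]/n$ by sample size is known from work on selection differentials;
see the article doi:10.1007/BF00048679. The difficulty here is the random
denominator.}

\section{Estimation With and Without a Finite Variance}

In this section the sample is i.i.d., and we assume
\begin{equation}\label{neg}
\E[X^{-\varepsilon}]<\infty\quad\text{for some }\varepsilon>0.
\end{equation}
This holds if $X\ge x_{\min}>0$, or if $F(x)=O(x^p)$ near $0$ for some
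$p>0$. The letter $C$ denotes constants depending only on $F$ and $q$, and
$\E[Y;G]$ means $\E[Y\mathbf 1_G]$.

\subsection{The Bottom of the Sample Is Stable}

Let $\Fb_n$ be the empirical tail. By \eqref{top}, the amount held outside
the top is
\[
B=S-T_q=n\int_0^\infty(\Fb_n(x)-q)_+\,dx .
\]
Put $\eta=B/(n\beta)-1$ and $\Delta=\sup_x|\Fb_n(x)-\Fb(x)|$. The
Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that
$\Prob(\Delta>t)\le2e^{-2nt^2}$ for all $t>0$. Hence
$\E[\Delta^k]=O(n^{-k/2})$.

Choose $H$ with $\Fb(H)\le q/2$, and set
\[
\delta=\min\Big(\frac q2,\frac{\beta}{8H}\Big),\quad
\gamma=\delta^2,\quad G=\{\Delta\le\delta\}.
\]
On $G$ the integrands defining $B$ and $\beta$ vanish beyond $H$, so
\begin{equation}\label{eta}
|\eta|\le H\Delta/\beta\le1/8\quad\text{on }G.
\end{equation}
Resampling one observation changes $\Delta$ by at most $1/n$. Thus, for
large $n$ and every $i$,
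\begin{equation}\label{bad}
\Prob(G^c\mid X_i)\le\Prob(\Delta>\delta-1/n)\le e^{-\gamma n}.
\end{equation}
Finally, for $k>0$ and $n\ge k/\varepsilon$, the arithmetic--geometric mean
inequality and Jensen's inequality give
\begin{equation}\label{inv}
\E[(n/S)^k]\le\big(\E[X^{-k/n}]\big)^n
\le\big(\E[X^{-\varepsilon}]\big)^{k/\varepsilon}.
\end{equation}

\subsection{The Size of the Bias}

\subsubsection{Laws With a Finite Mean}

Write $d_n=\kappa_q-\E[\kh(n)]$ and $h=\inf\{x:\Fb(x)\le q\}$.

\begin{proposition}\label{bias}
Assume \eqref{neg}, that $\mu<\infty$, and that $F$ has a derivative
$f(h)>0$ at $h$. Let $\sigma^2=\Var X$. If $\sigma^2=\infty$, then
\[
d_n\sim(1-\kappa_q)\,b_n,\qquad
b_n=\E\Big[\frac{(X-\mu)^2}{\mu(n\mu+X)}\Big].
\]
If $\sigma^2<\infty$, then $nd_n\to A$, where
\begin{equation}\label{A}
A=\frac{q(1-q)}{2\mu f(h)}
+\frac{(1-\kappa_q)\sigma^2-\Cov(X,X\wedge h)}{\mu^2}.
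\end{equation}
\end{proposition}

The second statement is a delta-method expansion of a familiar kind (compare
\cite{DFP}). We include it for use in Theorem~\ref{sharp}.

\begin{proof}
Let $\xi=n\mu/S-1$. Since $1-\kh=(\beta/\mu)(1+\xi)(1+\eta)$,
\begin{equation}\label{three}
d_n=\frac\beta\mu\big(\E[\xi]+\E[\eta]+\E[\xi\eta]\big).
\end{equation}

\emph{First term.} Let $S'=S-X_1$. By symmetry
$\E[\xi]=n\E[(\mu-X_1)/(X_1+S')]$. Subtracting
$n\E[(\mu-X_1)/(\mu+S')]=0$ gives
\[
\E[\xi]=n\,\E\Big[\frac{(X_1-\mu)^2}{(X_1+S')(\mu+S')}\Big].
\]
The variable $R=S'/(n\mu)$ is independent of $X_1$, and
$(X_1+S')/(X_1+n\mu)$ lies between $R\wedge1$ and $R\vee1$. Therefore
\[
\E\frac{1}{(R+\frac1n)(R\vee1)}\le\frac{\E[\xi]}{b_n}
\le\E\frac{1}{(R+\frac1n)(R\wedge1)}.
\]
Both bounds tend to $1$, because $R\to1$ in probability and \eqref{inv}
gives uniform integrability. So $\E[\xi]\sim b_n$. By monotone convergence,
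$nb_n\uparrow\sigma^2/\mu^2\in(0,\infty]$.

\emph{Second term.} Since $\Fb(h)=q$,
\begin{gather}
\beta\eta=\frac1n\sum_i\big(X_i\wedge h-\E[X\wedge h]\big)+r_n,
\label{lin}\\
r_n=\int_0^h(q-\Fb_n)_+\,dx+\int_h^\infty(\Fb_n-q)_+\,dx.\notag
\end{gather}
The part of $r_n$ beyond $H$ is at most $\mathbf 1_{G^c}S/n$, whose mean is
at most $\mu e^{-\gamma n}$ by \eqref{bad}. On $[0,H]$ we have
$|\Fb(x)-q|\ge\tau|x-h|$ for some $\tau>0$. At $x=h+y/\sqrt n$ in this
interval, $\sqrt n$ times the mean of the integrand is thus at most
\[
\E\big[(\sqrt n\Delta-\tau|y|)_+\big]\le\int_{\tau|y|}^\infty2e^{-2t^2}dt,
\]
which is integrable in $y$. By the central limit theorem for binomials it
converges to $\E[(Z-f(h)|y|)_+]$, with $Z$ centered normal of variance
$q(1-q)$. Integrating over $y$ gives
\[
n\beta\,\E[\eta]=n\E[r_n]\to\frac{q(1-q)}{2f(h)}.
\]

\emph{Third term.} We have
\[
|\xi\eta|\le(2+\xi)(2+\eta)\le\frac\mu\beta+\frac{n\mu}S+\frac S{n\beta}+1,
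\]
so $G^c$ contributes $O(e^{-\gamma n/2})$ by \eqref{bad} and \eqref{inv}.
Since $\E[\xi/(1+\xi)]=0$, we have $\E[\xi^2/(1+\xi)]=\E[\xi]$. On $G$,
$1+\xi\le n\mu/B\le C$, so $\E[\xi^2;G]=O(b_n)$. With \eqref{eta} this gives
$\E[|\xi\eta|;G]=O(\sqrt{b_n/n})$.

If $\sigma^2=\infty$, the last two terms of \eqref{three} are therefore
$o(b_n)$. If $\sigma^2<\infty$, then $n\xi\eta\mathbf 1_G$ is bounded in
$L^{4/3}$ by H\"older's inequality. The central limit theorem and
\eqref{lin} then give $n\E[\xi\eta]\to-\Cov(X,X\wedge h)/(\mu\beta)$. Adding
the three limits yields \eqref{A}.
\end{proof}

\subsubsection{Power Law Tails}

Suppose in addition that $\Fb$ is regularly varying with index $-\alpha$,
where $1<\alpha<2$. With $k(y)=y^2/(1+y)$, Potter's bounds \cite{BGT} and
dominated convergence give, as $z\to\infty$,
\begin{align*}
\E\Big[\frac{X^2}{z+X}\Big]&=z\int_0^\infty k'(y)\Fb(zy)\,dy\\
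&\sim z\Fb(z)\,\alpha\int_0^\infty\frac{y^{1-\alpha}}{1+y}\,dy.
\end{align*}
(A bounded range of $zy$ contributes only $O(1/z)$.) At $z=n\mu$ the left
side is $\mu b_n+O(1/n)$, so
\begin{equation}\label{rate}
d_n\sim(1-\kappa_q)\,\frac{\alpha\pi}{\sin\pi(\alpha-1)}\;n\Fb(n\mu).
\end{equation}
For the Pareto law this reads $d_n\sim c(\alpha,q)\,n^{1-\alpha}$, with
\[
c(\alpha,q)=\big(1-q^{1-1/\alpha}\big)\frac{\alpha\pi}{\sin\pi(\alpha-1)}
\Big(\frac{\alpha-1}{\alpha}\Big)^{\alpha}.
\]
This proves, for $1<\alpha<2$, the rate conjectured in
\cite[Sec.~II]{TD}.\footnote{For $\alpha=1.1$ and $q=0.01$ we get
$c\approx0.274$. At $n=10^8$ the leading term is $0.043$, against a
simulated bias of $0.051$ in \cite{TD}. At $\alpha=2$,
Proposition~\ref{bias} gives the order $(\log n)/n$.}

\section{When Aggregation Raises Measured Inequality}

\subsection{Samples of Every Size}

We use two conditions on the law of $X$.
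\begin{itemize}
\item[(C)] For some $a\ge0$, $X$ has a density $f$ that vanishes on $(0,a]$
and is positive and $C^1$ on $(a,\infty)$, and $\psi(x)=xf'(x)/f(x)$ is
convex on $(a,\infty)$.
\item[(D)] $\log X$ has the law of $g(Y)$, where $Y$ is standard exponential
and $g:[0,\infty)\to\mathbb R$ is nondecreasing and convex.
\end{itemize}
Table~\ref{laws} lists laws satisfying (C). The condition survives
truncation from below, as when only fortunes above a threshold are recorded.
Condition (D) covers mixtures over the tail exponent
(Section~\ref{mixed}). Neither condition involves moments.

\begin{table}[h]
\caption{Some Laws Satisfying (C), Up to Scale}\label{laws}
\centering
\begin{tabular}{l|l}
Law & $\psi(x)$\\ \hline
Pareto, any $\alpha>0$ & $-\alpha-1$\\
Lomax & $-(\alpha+1)x/(1+x)$\\
Fr\'echet & $-\alpha-1+\alpha x^{-\alpha}$\\
Inverse gamma & $-\alpha-1+1/x$\\
Lognormal, log-variance $v$ & $-1-(\log x)/v$\\
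Weibull, shape $k\le1$ & $k-1-kx^k$\\
Gamma, shape $k$ & $k-1-x$
\end{tabular}
\end{table}

A \emph{cover} of $N$ is a family of nonempty sub-samples $N_1,\dots,N_m$
with weights $\lambda_j>0$, such that the weights of the sub-samples
containing any given observation add up to $1$. A partition is a cover with
all $\lambda_j=1$.\footnote{Such weighted families, and the leave-one-out
family used below, play the same role in entropy inequalities; see
\cite{MB}.}

\begin{theorem}\label{exact}
Let $N$ consist of independent positive variables, and let
$(N_j,\lambda_j)$ be a cover. Suppose that within each $N_j$ the variables
share a law $F_j$ satisfying (C) or (D). Then, for every $q\in(0,1)$ and
every nondecreasing concave $\varphi:[0,1]\to\mathbb R$,
\begin{equation}\label{main}
\E[\varphi(\kh(N))]\ge\sum_{j=1}^m\lambda_j\,\E\Big[\frac{S_j}{S}\Big]\,
\E[\varphi(\kh(N_j))].
\end{equation}
In particular, under (C) or (D), for every $n\ge1$,
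\begin{equation}\label{mono}
\E[\varphi(\kh(n+1))]\ge\E[\varphi(\kh(n))].
\end{equation}
\end{theorem}

Inequality \eqref{TD} is the case of a partition with $\varphi(x)=x$.
Inequality \eqref{mono} says that one more observation raises the measured
share in second-order stochastic dominance.

We recall some vocabulary \cite{MOA}. Let $\Sigma_n$ be the set of positive
vectors in $\mathbb R^n$ with sum $1$. For $u,v\in\Sigma_n$, write
$u\prec v$ if, for each $k$, the $k$ largest coordinates of $u$ have a sum
no greater than those of $v$. A function $\Phi$ is \emph{Schur-convex} if
$u\prec v$ implies $\Phi(u)\le\Phi(v)$; we always take it to be Borel. Thus
$\varphi(\kh)$ is a bounded Schur-convex function of the vector of
proportions $U=(X_1,\dots,X_n)/S$.

\begin{proof}
For each $t$, the expression minimized in \eqref{top} for $N$ is the
$\lambda$-weighted sum of the corresponding expressions for the $N_j$. Hence
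$T_q(N)\ge\sum_j\lambda_jT_q(N_j)$. (For partitions, this step is in
\cite{TD}.) The numbers $\lambda_jS_j/S$ add up to $1$, so monotonicity and
concavity of $\varphi$ give
\begin{equation}\label{path}
\varphi(\kh(N))\ge\sum_j\lambda_j\frac{S_j}{S}\,\varphi(\kh(N_j)).
\end{equation}
For an i.i.d.\ sample satisfying (C) or (D), we have
\begin{equation}\label{cov}
\Cov\Big(\varphi(\kh(n)),\frac{S}{S+c}\Big)\ge0\quad\text{for all }c\ge0.
\end{equation}
This follows from Proposition~\ref{assoc} under (D) and from
Theorem~\ref{efron} under (C). Both are proved below, independently of this
section.

Now $S-S_j$ is independent of $N_j$. Condition on $S-S_j=c$ and apply
\eqref{cov} to $N_j$. The mean of $\varphi(\kh(N_j))$ does not depend on
$c$, so integration over $c$ gives
\[
\E\Big[\frac{S_j}{S}\varphi(\kh(N_j))\Big]\ge
\E\Big[\frac{S_j}{S}\Big]\E[\varphi(\kh(N_j))].
\]
With \eqref{path}, this proves \eqref{main}. For \eqref{mono}, cover $n+1$
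observations by their $n+1$ subsets of size $n$. Here $\lambda_j=1/n$ and
$\E[S_j/S]=n/(n+1)$.
\end{proof}

The same proof applies to any average of $\kh$ over $q$, and hence to the
sample Gini index $2\int_0^1\kh\,dq-1$. When $\mu<\infty$, second-order
dominance cannot be replaced by first-order dominance. Indeed
$\kh(n)\to\kappa_q<1$, so first-order growth would force
$\kh(n)\le\kappa_q$ almost surely. That is false for unbounded $X$ and
$n\ge1/q$.

\subsection{Arbitrary Laws With Infinite Variance}

For large samples, heaviness of the tail can replace any condition on the
shape of the law.

\begin{theorem}\label{heavy}
Let $F$ satisfy \eqref{neg} and $\E[X^2]=\infty$. There is $n_0=n_0(F,q)$
such that
\begin{equation}\label{strict}
\Cov\Big(\kh(n),\frac{S}{S+c}\Big)>0\quad\text{for all }n\ge n_0,\ c>0.
\end{equation}
Consequently $\E[\kh(n)]$ is strictly increasing for $n\ge n_0$. Moreover,
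\eqref{main} with $\varphi(x)=x$, and in particular \eqref{TD}, remains
valid when some or all of the $F_j$ are laws of this kind, provided that
$n_j\ge n_0(F_j,q)$ for those $j$.
\end{theorem}

The threshold for one sub-sample does not depend on the number, sizes or
laws of the others, because $n_0$ does not depend on $c$. The idea is that
$1-\kh=B/S$, where $B$ has relative fluctuations of order $n^{-1/2}$ while
those of $S$ are larger. The next lemma expresses the latter fact at every
scale.

\begin{lemma}\label{spread}
If $\E[X^2]=\infty$, then
\[
\omega_n:=n\inf_{s>0}\E\big[(e^{-S/s}-e^{-1})^2\big]\to\infty .
\]
\end{lemma}

\begin{proof}
Take any sequence $s=s_n$, and put $Y=1-e^{-X/s}$ and $L=1-\E[Y]$. The
expectation in question equals
\[
(L^n-e^{-1})^2+(L^2+\Var Y)^n-L^{2n}.
\]
It exceeds $1/100$ unless $L^n\in[1/4,1/2]$, so it suffices to treat a
subsequence on which $L^n$ lies in that interval. There $L\to1$, hence
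$s\to\infty$. Bernoulli's inequality gives $\E[Y]\ge1/(2n)$. So $n$ times
the expectation is at least
\[
n^2L^{2n-2}\Var Y\ge\frac{\Var Y}{64\,(\E[Y])^2}.
\]
The variable $V=sY$ satisfies $V\le X$ and $V\to X$, so
$\E[V^2]\to\infty$ by Fatou's lemma. For every $K$,
\[
\E[V]\le K+\big(\E[V^2]\,\Fb(K)\big)^{1/2}.
\]
Letting $n$ and then $K$ grow, we get $(\E[V])^2/\E[V^2]\to0$. Hence
$\Var Y/(\E[Y])^2\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{heavy}]
We use \eqref{eta}--\eqref{inv}, which need no finite mean. All constants,
and all requirements that $n$ be large, are independent of $c$.

Let $\rho=S/(S+c)$ and $\bar\rho=\E[\rho]$. Define $s>0$ by
$s/(s+c)=\bar\rho$, and put $\xi=s/S-1>-1$. Then
\[
\bar\rho-\rho=(1-\bar\rho)\rho\xi,\qquad
1-\kh=\frac{n\beta}{s}(1+\xi)(1+\eta).
\]
The first identity gives $\E[\rho\xi]=0$. It follows that
\[
\Cov(\kh,\rho)=\E[(1-\kh)(\bar\rho-\rho)]
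=(1-\bar\rho)\frac{n\beta}{s}\,\E[I],
\]
where
\[
I=\rho\xi\big[(1+\xi)(1+\eta)-1\big]=\rho\big[\xi^2(1+\eta)+\xi\eta\big].
\]
We must show that $\E[I]>0$.

\emph{The event $G$.} Here $|\eta|\le1/8$. If $|\xi|\ge1/2$, then
$|\xi\eta|\le\xi^2/4$. If $|\xi|<1/2$, then $S<2s$, so $\rho\le2\bar\rho$,
and we use $|\xi\eta|\le\xi^2/4+\eta^2$. In both cases
\[
I\ge\tfrac58\rho\xi^2-2\bar\rho\eta^2.
\]
Also $\rho\ge\bar\rho/(1+\xi_+)$, as one sees by treating $S\ge s$ and $S<s$
separately. By \eqref{eta},
\begin{equation}\label{good}
\frac{\E[I;G]}{\bar\rho}\ge\frac58J-\frac Cn,\qquad
J=\E\Big[\frac{\xi^2}{1+\xi_+};G\Big].
\end{equation}

\emph{The event $G^c$.} We always have
$0\le(1+\xi)(1+\eta)\le s/(n\beta)$. So $I\ge-\rho\xi\ge-s/(S+c)$ when
$\xi\ge0$, and $I\ge-\rho s/(n\beta)$ when $\xi<0$.

Choose $K\ge1$ with $F(K)\ge e^{-\gamma/4}$, so that
\begin{equation}\label{small}
\Prob(S\le nK)\ge e^{-\gamma n/4}.
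\end{equation}
By the definition of $s$,
\[
\frac1{s+c}=\E\Big[\frac1{S+c}\Big]\ge\frac{e^{-\gamma n/4}}{K(n+c)}.
\]
Since $(n+c)/(S+c)\le1+n/S$, the Cauchy--Schwarz inequality with \eqref{bad}
and \eqref{inv} gives
\[
\E\Big[\frac{s}{S+c};G^c\Big]\le\frac{Cs\,e^{-\gamma n/2}}{n+c}
\le C\bar\rho\,e^{-\gamma n/4}.
\]
Next, $\rho\le\sum_iX_i/(X_i+c)$, and each summand is at most $\rho$, so has
mean at most $\bar\rho$. By \eqref{bad},
$\E[\rho;G^c]\le n\bar\rho\,e^{-\gamma n}$. Together with \eqref{good},
these bounds give
\begin{equation}\label{total}
\frac{\E[I]}{\bar\rho}\ge\frac58J-\frac Cn-\frac{s}{\beta}e^{-\gamma n}.
\end{equation}

\emph{Removing the last term.} If $s\le2nK$, that term is at most $C/n$. If
$s>2nK$, then on $\{S\le nK\}$ we have $\xi>1$, and so
$\xi^2/(1+\xi)\ge(1+\xi)/4\ge s/(4nK)$. By \eqref{small} and \eqref{bad},
\[
J\ge\frac{s}{4nK}\big(e^{-\gamma n/4}-e^{-\gamma n}\big)
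\ge\frac{8s}{\beta}e^{-\gamma n}
\]
for large $n$. In either case \eqref{total} gives
$\E[I]/\bar\rho\ge J/2-C/n$.

\emph{Conclusion.} If $\xi\ge0$, then
$|e^{-S/s}-e^{-1}|\le1-S/s=\xi/(1+\xi)$. If $\xi<0$, the same quantity is at
most $|\xi|$, since $\xi\mapsto e^{-1/(1+\xi)}$ is $1$-Lipschitz. Hence
\[
(e^{-S/s}-e^{-1})^2\le\min\Big(1,\frac{\xi^2}{1+\xi_+}\Big),
\]
and $J\ge\omega_n/n-e^{-\gamma n}$. Therefore
$\E[I]/\bar\rho\ge(\omega_n/2-C)/n$, which is positive for large $n$ by
Lemma~\ref{spread}. This proves \eqref{strict}. The consequences follow as
in the proof of Theorem~\ref{exact}, with \eqref{strict} in place of
\eqref{cov}.
\end{proof}

\subsection{The Size and Sign of the Gap}

Partition an i.i.d.\ sample into $m\ge2$ parts. The two sides of \eqref{TD}
differ by
\[
\mathcal G=\E[\kh(n)]-\sum_j\frac{n_j}{n}\E[\kh(n_j)]
=\sum_j\frac{n_j}{n}d_{n_j}-d_n .
\]
In the setting of \eqref{rate}, if $m$ is fixed and $n_j/n\to p_j>0$, then
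\begin{equation}\label{gap}
\mathcal G\sim\Big(\sum_jp_j^{\,2-\alpha}-1\Big)d_n .
\end{equation}
Outside the range of our theorems the gap can be negative. Say that a law is
\emph{$\alpha$-Pareto-tailed} if it has a density, is supported in
$[1,\infty)$, and $x^\alpha\Fb(x)$ is a positive constant for large $x$.

\begin{theorem}\label{sharp}
Fix $q\in(0,1)$.

(a) For any $\alpha>0$ and any sizes $n_1,\dots,n_m$ with $m\ge2$ and all
$qn_j$ integers, some $\alpha$-Pareto-tailed law has $\mathcal G<0$.

(b) Assume the hypotheses of Proposition~\ref{bias}, with
$\sigma^2<\infty$ and $A\ne0$. There is $n_0$ such that $\mathcal G$ has the
sign of $A$ whenever $m\ge2$ and all $n_j\ge n_0$.

(c) For every $\alpha>2$, some $\alpha$-Pareto-tailed law satisfies the
hypotheses of (b) with $A<0$.
\end{theorem}

So \eqref{TD} holds for large sub-samples from \emph{every}
$\alpha$-Pareto-tailed law if and only if $\alpha\le2$.

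\begin{proof}
Let $X_0$ equal $1$ with probability $r$ and $2$ otherwise. For
$0<\theta<1$, define $F_\theta$ as follows. With probability $1-\theta$,
draw $X_0$ plus an independent uniform variable on $[0,\theta]$. With
probability $\theta$, draw from the $\alpha$-Pareto law on $[3,\infty)$.
This law is $\alpha$-Pareto-tailed and converges weakly to that of $X_0$ as
$\theta\to0$.

(a) Let $qk$ be an integer. A sample of $k$ copies of $X_0$ has share $q$ if
it contains no $1$, and share $2qk/(2k-1)$ if it contains exactly one. So
\[
\E[\kh(k)]=q+rq\,\frac{k}{2k-1}+O(r^2).
\]
As $k/(2k-1)$ is strictly decreasing, $\mathcal G<0$ for small $r$. The
function $\kh$ is bounded and continuous, so this persists under $F_\theta$
for small $\theta$.

(b) Choose $n_0$ with $|kd_k-A|\le|A|/4$ for all $k\ge n_0$. Then
\[
|n\mathcal G-(m-1)A|\le(m+1)|A|/4<(m-1)|A|.
\]

(c) Fix $0<r<1-q$. For small $\theta$ we have $2<h<2+\theta$ and
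$f(h)=(1-\theta)(1-r)/\theta$. Let $\theta\to0$. Then $f(h)\to\infty$,
$\mu\to2-r$ and $\kappa_q\to2q/(2-r)$. Since $\alpha>2$, both $\sigma^2$ and
$\Cov(X,X\wedge h)$ tend to $r(1-r)$. Hence
$A\to-2qr(1-r)/(2-r)^3<0$.
\end{proof}

\section{Mixtures Over the Tail Exponent}\label{mixed}

Suppose each observation has its own exponent, drawn independently from a
law $\nu$ on $(0,\infty)$:
\[
\Fb(x)=\int(x/x_{\min})^{-\alpha}\,\nu(d\alpha),\qquad x\ge x_{\min}.
\]
The function $\Lambda(y)=-\log\int e^{-\alpha y}\nu(d\alpha)$ is concave and
increases from $0$ to $\infty$ on $[0,\infty)$. So (D) holds with
$g=\log x_{\min}+\Lambda^{-1}$, whatever the mixing law.

The next proposition combines two classical ideas: spacings are positively
dependent under a decreasing failure rate \cite{BP}, and larger ratios
between order statistics imply majorization \cite{MOA}.

\begin{proposition}\label{assoc}
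For an i.i.d.\ sample satisfying (D), $\Cov(\Phi(U),\chi(S))\ge0$ for all
bounded Schur-convex $\Phi$ and bounded nondecreasing $\chi$.
\end{proposition}

\begin{proof}
By R\'enyi's representation, the increasing order statistics can be written
as
\[
X_{(i)}=e^{g(Y_i)},\qquad Y_i=\sum_{j\le i}\frac{Z_j}{n-j+1},
\]
with $Z_1,\dots,Z_n$ independent standard exponentials. The total $S$ is
nondecreasing in each $Z_j$. So is each log-ratio
\[
\log\frac{X_{(i+1)}}{X_{(i)}}=g\Big(Y_i+\frac{Z_{i+1}}{n-i}\Big)-g(Y_i),
\]
because $g$ is convex and nondecreasing.

The ratios determine $U$ up to order. Raising one of them multiplies the
$\ell$ largest observations, for some $\ell$, by a common factor greater
than $1$. This raises the proportion of each of these $\ell$ observations
and lowers that of each other one. So the share of the top $k$ does not
decrease, whether $k\le\ell$ or $k>\ell$. Thus $\Phi(U)$ is also
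nondecreasing in each $Z_j$. By Harris's inequality \cite{EPW}, bounded
nondecreasing functions of independent variables have nonnegative
covariance.
\end{proof}

\section{A Larger Total Makes the Whole Sample More Unequal}

For gamma samples, where $\psi$ is affine, the proportions are independent
of the total, and Lukacs \cite{Lukacs} showed that this characterizes the
gamma law. We prove that convexity of $\psi$ turns independence into
stochastic monotonicity. This strengthens, under (C), the positive
correlation between share and total asserted in \cite[Sec.~V]{TD}. The
result is in the spirit of Efron's theorem \cite{Efron} that independent
log-concave variables increase stochastically with their sum. Here the order
is majorization, and fat tails are allowed.

Under (C), for $s>na$, the law of $U$ given $S=s$ has a density on
$\Sigma_n$ proportional to $\prod_if(su_i)$. The normalizing constant is
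finite because the largest $su_i$ lies in $[s/n,s]$, where $f$ is bounded.

\begin{theorem}\label{efron}
For an i.i.d.\ sample satisfying (C) and every bounded Schur-convex $\Phi$,
the function
\[
s\mapsto\E[\Phi(U)\mid S=s]
\]
is nondecreasing on $(na,\infty)$. Hence $\Cov(\Phi(U),\chi(S))\ge0$ for
every bounded nondecreasing $\chi$.
\end{theorem}

\begin{proof}
We prove a statement that also involves a floor on the proportions. Call
$(s,t)$ \emph{admissible} if $s>0$ and $a/s<t<1/n$. For such a pair, let
$P^n_{s,t}$ be the law on $\Sigma_n$ with density proportional to
\[
\mathbf 1_{\{\min_iu_i>t\}}\prod_if(su_i),
\]
and let $\E^n_{s,t}$ be its expectation. We claim that, for admissible pairs
and all bounded Schur-convex $\Phi$,
\begin{equation}\label{claim}
s\le s',\ t'\le t\quad\Longrightarrow\quad
\E^n_{s,t}[\Phi]\le\E^n_{s',t'}[\Phi].
\end{equation}
This is trivial for $n=1$. Let $n\ge2$ and assume it for $n-1$.

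\emph{Conditioning on the smallest proportion.} Let $W=\min_iU_i$. Given
$W=w$, the other coordinates, divided by $1-w$, form a vector $V$ with law
$P^{n-1}_{s(1-w),\,w/(1-w)}$. These parameters are admissible in dimension
$n-1$ exactly when $(s,w)$ is admissible in dimension $n$. The conditional
mean of $\Phi$ is therefore
\[
M_\Phi(s,w)=\E^{n-1}_{s(1-w),\,w/(1-w)}\big[\Phi((1-w)V,w)\big],
\]
which does not depend on $t$. We show that, for admissible pairs,
\begin{equation}\label{M}
s\le s',\ w'\le w\ \Longrightarrow\ M_\Phi(s,w)\le M_\Phi(s',w').
\end{equation}
If $\min_iv_i>w/(1-w)$, then
\[
((1-w)v,w)\prec((1-w')v,w').
\]
Indeed, for $k<n$ the top $k$ sum on the left is $1-w$ times that of $v$,
and the one on the right is at least $1-w'$ times that of $v$. So
$M_\Phi(s,w)$ is at most the mean, under the same law, of
$v\mapsto\Phi((1-w')v,w')$. This function is Schur-convex on
$\Sigma_{n-1}$, since appending a common coordinate preserves majorization.
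Moreover $s(1-w)\le s'(1-w')$ and $w'/(1-w')\le w/(1-w)$. The induction
hypothesis now gives \eqref{M}.

\emph{Raising the total.} On $\{\min_iu_i>t\}$, the density of $P^n_{s',t}$
with respect to $P^n_{s,t}$ is proportional to
\[
R(u)=\prod_i\frac{f(s'u_i)}{f(su_i)}
=\exp\sum_i\int_s^{s'}\psi(ru_i)\,\frac{dr}{r}.
\]
The exponent is the sum of a single convex function over the coordinates, so
$R$ is Schur-convex on this set. It is bounded there because $st>a$. Extend
$R$ to $\{\min_iu_i\le t\}$ by its supremum. The extension is Schur-convex
on $\Sigma_n$, because $u\prec v$ implies $\min_iv_i\le\min_iu_i$.

By \eqref{M}, both $M_\Phi(s,\cdot)$ and $M_R(s,\cdot)$ are nonincreasing.
The latter is proportional to the likelihood ratio of $W$ between the two
laws. Using \eqref{M}, and then Chebyshev's inequality for similarly ordered
functions of $W$, we get
\begin{align*}
\E^n_{s',t}[\Phi]&=\E^n_{s',t}[M_\Phi(s',W)]\ge\E^n_{s',t}[M_\Phi(s,W)]\\
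&=\frac{\E^n_{s,t}[M_R(s,W)M_\Phi(s,W)]}{\E^n_{s,t}[M_R(s,W)]}
\ge\E^n_{s,t}[\Phi].
\end{align*}

\emph{Lowering the floor.} The law $P^n_{s',t}$ is $P^n_{s',t'}$ conditioned
on $W>t$, and $M_\Phi(s',\cdot)$ is nonincreasing. So
$\E^n_{s',t}[\Phi]\le\E^n_{s',t'}[\Phi]$, which completes the proof of
\eqref{claim}.

Letting $t'\downarrow a/s'$ and then $t\downarrow a/s$ in \eqref{claim}
gives the monotonicity in $s$. The covariance inequality follows from
Chebyshev's inequality for functions of $S$.
\end{proof}

Multiplying $f$ by $x^ke^{-x}$ adds an affine function to $\psi$, and so
preserves (C). For smooth densities, no weaker condition with this
invariance would do.

\begin{proposition}
Let the density $f$ vanish on $(0,a]$ and be positive and $C^3$ on
$(a,\infty)$. Suppose that the monotonicity in Theorem~\ref{efron} holds
with $n=2$ for all densities proportional to $x^ke^{-x}f(x)$,
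$k=1,2,\dots$ Then $\psi$ is convex.
\end{proposition}

\begin{proof}
Let $V=U_1-U_2$, so that $V^2$ is Schur-convex. Given $S=2x$, with $x>a$,
the density of $V$ on $(-1,1)$ is proportional to $(1-v^2)^kp_x(v)$, where
\[
p_x(v)=\frac{f(x+xv)f(x-xv)}{f(x)^2}=1+D(x)v^2+o(v^2)
\]
is integrable and $D(x)=x^2(\log f)''(x)$. Let $\E_k$ and $\Cov_k$ refer to
the density proportional to $(1-v^2)^k$. Under it, $\sqrt{2k}\,V$ tends to a
standard normal variable with all moments, and the density is exponentially
small away from $0$. Therefore, as $k\to\infty$,
\begin{align*}
\E[V^2\mid S=2x]-\E_k[V^2]&=\frac{\Cov_k(V^2,p_x(V))}{\E_k[p_x(V)]}\\
&=\frac{D(x)+o(1)}{2k^2}.
\end{align*}
So $D$ is nondecreasing. Since $D'(x)=x\psi''(x)$, $\psi$ is convex.
\end{proof}

\section{Conclusion and the Comparison of Concentration Figures}

The warning of \cite{TD} is justified in the setting that motivated it.
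Under Pareto laws, their mixtures over the exponent, and the lognormal,
measured concentration drifts upward from the first observation on. Under an
infinite second moment and \eqref{neg}, it does so eventually. A power law
tail with exponent above $2$ does not by itself determine the direction of
the drift.

\subsection{How Much Does Splitting the Data Cost?}

For $1<\alpha<2$, formula \eqref{gap} shows that averaging over $m$ equal
sub-samples multiplies the bias asymptotically by $m^{\alpha-1}$. By
\eqref{rate}, halving the bias takes a sample about $2^{1/(\alpha-1)}$ times
larger, a factor of $1024$ at $\alpha=1.1$. Figures drawn from samples of
different sizes should be compared with this in mind.

\subsection{What Remains Open}

Conditions (C) and (D) are sufficient for \eqref{TD} at all sample sizes,
and we do not claim that they are necessary. Theorem~\ref{heavy} gives no
numerical value for $n_0$, and by Theorem~\ref{sharp}(a) no value can depend
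on $\alpha$ and $q$ alone. Theorem~\ref{sharp}(b) leaves the case $A=0$
undecided.

\end{document}
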